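# How Often Must One Look to Learn Eigenvectors for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen, Kotłowski and Warmuth showed that an $n\times n$ density matrix can be learned online with the regret $\frac{n-1}{2}\log T+O(1)$ of a multinomial. Their learner is shown every outcome immediately. We ask how often it needs to look. Let the outcomes, dyads in $\mathbb C^n$, be predicted jointly in blocks and revealed only at times $t_1<\dots<t_K=T$. Classically the schedule has no effect on the regret. In the matrix case we prove that, for every schedule, the minimax regret is
$$\frac{n^2-1}{2}\log T-\binom n2\sum_{k=1}^K\frac{t_k-t_{k-1}}{t_k},$$
up to an error that is $O(1)$ for equal blocks and always $O(\log\log T)$. So the eigenvectors are charged in full, and each look earns a refund. Blocks of length $m$ cost an extra $\binom n2\log m$, and order $\log^2T$ looks are necessary and sufficient for a bounded extra cost. If Nature may entangle the outcomes of long blocks, the refund disappears.

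## 1 Introduction

In density matrix prediction [1], the algorithm plays a density matrix $W$, Nature plays a dyad $xx^\dagger$, and the loss is $-x^\dagger\log(W)x$. The matrix Krichevsky-Trofimov (KT) estimator has the same worst-case regret as the classical one, $\frac{n-1}2\log T+O(1)$. Only the eigenvalues are paid for. This is the *free matrix lunch*.

The loss is motivated in [1] as a quantum code length. Yet universal quantum coding has no free lunch. A single code for $T$ copies of an unknown state has minimax redundancy $\frac{n^2-1}2\log T+O(1)$, by work of Krattenthaler and Slater [2] for qubits and Hayashi [3] in general. Hayden et al. [4] recently computed the overhead due to the unknown eigenbasis alone, including its constant term.

The two settings differ in their feedback. The online learner receives a description of each state after coding it, and the block coder receives nothing. Classically this cannot matter: by the chain rule, a joint distribution already conditions each outcome on the earlier ones. A joint density matrix cannot condition on non-orthogonal states. We therefore study the protocol of Figure 1, which has these two settings as its extremes.

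| Probability vector prediction | Density matrix prediction |
|---|---|
| **for** each block, of length $m$, **do** | **for** each block, of length $m$, **do** |
| Algorithm plays a distribution $q$ on $\{1,\dots,n\}^m$ | Algorithm plays a density matrix $Q$ on $(\mathbb C^n)^{\otimes m}$ |
| Nature reveals symbols $x_1,\dots,x_m$ | Nature reveals unit vectors $x_1,\dots,x_m$ |
| The loss is $-\log q(x_1,\dots,x_m)$ | The loss is $-x^\dagger\log(Q)x$, where $x=x_1\otimes\dots\otimes x_m$ |

*Figure 1: Block protocols*

We determine the minimax regret for all schedules at once, over individual sequences and all comparators. To our knowledge, the schedules between the two extremes have not been studied. Classical delayed prediction [5] is a different problem, since it does not allow joint predictions.

Our algorithm is a KT estimator in which each outcome that has not yet been revealed is replaced by a swap operator. The matching lower bound rests on a Gaussian measurement of noncommuting observables.

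**Paper outline.** Section 2 states the result. Section 3 builds the algorithm and Section 4 gives Nature's strategy. Section 5 discusses the protocol and entangled outcomes, and Section 6 lists open problems. The key lemma is proven in Appendix A.

## 2 Setup

We work over $\mathbb C$, as quantum coding does, whereas [1] uses real matrices. Fix $n\ge2$ and put
$$d=n^2-1,\qquad \kappa=\tbinom n2,\qquad\text{so that}\qquad \tfrac d2=\tfrac{n-1}2+\kappa .$$
Constants $C$ and $O(\cdot)$ depend on $n$ only. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $H$ for von Neumann entropy, and $D(\cdot\|\cdot)$ for quantum relative entropy.

A *schedule* $0=t_0<t_1<\dots<t_K=T$ is known to both players. Let $m_k=t_k-t_{k-1}$ and $\mu_k=m_k/t_k$, and let $S_k$ be the sum of the first $t_k$ dyads. The comparator plays $W^{\otimes m_k}$ for a fixed density matrix $W$. The best one has total loss $\mathcal H(S_K)$, where
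$$\mathcal H(A):=\operatorname{tr}A\,\log\operatorname{tr}A-\operatorname{tr}(A\log A).$$
The regret is the algorithm's total loss minus $\mathcal H(S_K)$, and $\mathcal R$ is its minimax value. Define the *price* $p$ of the schedule, and a second quantity $V$, by
$$p:=\log T-\sum_{k\ge2}\mu_k=\log t_1+\sum_{k\ge2}\bigl(-\log(1-\mu_k)-\mu_k\bigr),\qquad V:=\sum_{k\ge1}\mu_k^2 .$$
Then $1\le V\le1+\min(2p,\log T)$.

**Theorem 1.** *For every schedule,*
$$\frac{n-1}2\log T+\kappa p-C\log(1+V)\ \le\ \mathcal R\ \le\ \frac{n-1}2\log T+\kappa p+C .$$

So $\mathcal R$ is within a constant of the classical regret exactly when $p$ is bounded.

**Corollary.**

1. *For equal blocks of length $m$, $\ \mathcal R=\frac{n-1}2\log T+\kappa\log m+O(1)$.*
2. *For $t_k=2^k$, $\ \mathcal R=\bigl(\frac{n-1}2+\kappa(1-\frac1{2\log2})\bigr)\log T+O(\log\log T)$.*
3. *The best schedule with at most $K\ge2$ blocks has $p=\log T-(K-1)(1-T^{-1/(K-1)})+O(1)$. This is bounded if and only if $K=\Omega(\log^2T)$.*

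*Proof.* In the first case $\mu_k=1/k$. In the second, $\mu_k=1/2$ for $k\ge2$. In the third, the AM-GM inequality shows that the real times $t_k=T^{(k-1)/(K-1)}$ are optimal. Rounding them up changes $p$ by $O(1)$, because $\sum_k\mu_k=\int_0^Tdt/\min\{t_k:t_k\ge t\}$ and the integrand changes by at most $\min(1,t^{-2})$. ∎

## 3 Earning the Refund

A *code* is a positive definite $Q$ with $\operatorname{tr}Q\le1$. Normalizing it can only lower its loss $L(Q)=-x^\dagger\log(Q)x$. Codes mix as they do classically. The following is the concavity of $e^{-L}$, the normalized determinant of Fujii and Seo [6].

**Lemma 1.** *For a random code $Q$, $\ L(\mathbb EQ)\le-\log\mathbb Ee^{-L(Q)}$.*

*Proof.* Let $c=e^{-L(Q)}$, and let $\mathbb E'$ be the expectation tilted by $c$. Then $\mathbb EQ=\mathbb E[c]\,\mathbb E'[Q/c]$, and operator concavity of the logarithm gives $L(\mathbb E'[Q/c])\le\mathbb E'L(Q/c)=0$. ∎

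Hence the usual posterior-weighted mixture of algorithms with prior weights $\pi_i$ loses at most $\log(1/\pi_i)$ more than algorithm $i$.

Now consider one block of length $m$. Let $S$ be the sum of the earlier dyads, $t=\operatorname{tr}S$, $X_s=x_sx_s^\dagger$ and $Y=\sum_{s=1}^mX_s$. Put $\Phi(A)=\mathcal H(A+Y)-\mathcal H(A)$. The regret is the sum over all blocks of the *excess*
$$\operatorname{ex}(Q):=L(Q)-\Phi(S).$$
For $A\succ0$ define
$$\ell_A=\log\frac{\operatorname{tr}A+m}{\operatorname{tr}A},\qquad z_A=\log\frac{\det(A+Y)}{\det A},\qquad \nu_A=\operatorname{tr}A^{-1}-\operatorname{tr}(A+Y)^{-1}.$$
We drop the subscript when $A=S+nI$, and set
$$\xi=z-n\ell,\qquad f=\tfrac d2\ell-\kappa(1-e^{-\ell}).$$
Our target for the excess is $f$. Indeed, in block $k$ we have $0\le\mu_k-(1-e^{-\ell})\le n^2m_k/t_k^2$, so
$$\sum_kf_k\le\frac{n-1}2\log T+\kappa p+C.\tag1$$

Call a quantity *negligible* if its absolute values sum over the blocks to at most $C$, for all schedules and data. We write $\lesssim$ for inequality up to a negligible term. The ordered eigenvalues of $S$ never decrease. So the increment of a fixed function of bounded variation, applied to one of them or to $t$, is negligible. In particular $\nu$ is negligible. More generally,
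$$\nu_A,\quad z_A-z,\quad \ell_A-\ell\quad\text{are negligible if } S\preceq A\preceq S+2nI\text{ and }A\succeq nI.\tag2$$
To see this, write $z_A=\int_0^1\operatorname{tr}Y(A+\theta Y)^{-1}d\theta$ and $\nu_A=\int_0^1\operatorname{tr}Y(A+\theta Y)^{-2}d\theta$. The resolvent identity gives $\|(A+\theta Y)^{-1}v\|\le2\|(S+nI+\theta Y)^{-1}v\|$, and then $\nu_A\le4\nu$ and $|z_A-z|\le2n\nu$. Likewise $|\ell_A-\ell|\le2n^2\int_t^{t+m}(s+n^2)^{-2}ds$.

### 3.1 Bayes

We begin with a code that earns no refund.

**Lemma 2.** *For $b\in\{\frac14,\frac12\}$ there is a code $B_b$ with $\operatorname{ex}(B_b)\lesssim\frac d2\ell+(\frac12-b)\xi$.*

*Proof.* Let $W$ have Haar eigenvectors, and eigenvalues with density proportional to
$$\prod_iw_i^{b-1}\prod_{i<j}(w_i-w_j)(\log w_i-\log w_j)$$
on the simplex. For $b=\frac12$ this is the Kubo-Mori volume. Let $Z(S)=\mathbb Ee^{\operatorname{tr}S\log W}$, and let $\sigma_i$ be the eigenvalues of $S$. By the Harish-Chandra-Itzykson-Zuber formula [7], the average over eigenvectors is a constant times
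$$\det[w_j^{\sigma_i}]\Big/\prod_{i<j}(\sigma_i-\sigma_j)(\log w_i-\log w_j).$$
Expanding this determinant and the remaining Vandermonde factor gives Dirichlet integrals, and
$$Z(S)\propto\frac{\det[\Gamma(\sigma_i+b+j-1)]}{\Gamma(t+nb+\kappa)\prod_{i<j}(\sigma_j-\sigma_i)}=\frac{\prod_i\Gamma(\sigma_i+b)}{\Gamma(t+nb+\kappa)} .$$
Take $B_b=\mathbb E[e^{\operatorname{tr}S\log W}W^{\otimes m}]/Z(S)$. By Lemma 1, $L(B_b)\le\log Z(S)-\log Z(S+Y)$. For $c,c'>0$, Stirling's formula shows that $\log\Gamma(y+c)-y\log y+y-(c-\frac12)\log(y+c')$ has bounded variation on $[0,\infty)$. Therefore $\operatorname{ex}(B_b)\lesssim(\frac12-b)z+(nb+\kappa-\frac12)\ell$, which is the claim. ∎

### 3.2 Swap KT

Starting from smoothed counts $A$, matrix KT predicts outcome $s$ proportionally to $A+\sum_{r<s}X_r$. We do not know $X_r$. However, the operator $P_{rs}$ that swaps tensor factors $r$ and $s$ acts on factor $s$ as $X_r$ once factor $r$ is averaged in the state $x_r$. So we use it in place of $X_r$.

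Let $A\succeq nI$ and $\alpha=\operatorname{tr}A$, and let $A^{(s)}$ be $A$ acting on factor $s$. Order the $m$ factors uniformly at random and put
$$M_s=A^{(s)}+\sum_{r\text{ before }s}P_{rs},\qquad Q_A=\frac{\exp\bigl(\mathbb E\sum_s\log M_s\bigr)}{\alpha(\alpha+1)\cdots(\alpha+m-1)} .$$
The sums of swaps are Jucys-Murphy elements. Their eigenvalues on $(\mathbb C^n)^{\otimes m}$ are contents of boxes of Young diagrams with at most $n$ rows [8], and so are at least $1-n$. Thus $M_s\succeq I$. The following key lemma is proven in Appendix A.

**Lemma 3.** *$Q_A$ is a code. With $g(z):=\frac n2z-\kappa(1-e^{-z/n})$,*
$$L(Q_A)\le\Phi(A)-\tfrac12\ell_A+g(z_A)+C\nu_A .$$
*If a projection $\Pi$ commutes with $A$, then $P=(I-\Pi)^{\otimes m}$ commutes with $Q_A$, and $\operatorname{tr}PQ_A\le e^{-\ell_A\operatorname{tr}\Pi A}$.*

Note that $g(n\ell)-\ell/2=f$. So the lemma meets the target when all eigenvalues grow at the same rate. Mixing two swap codes removes this condition. From now on, $\Pi$ is the spectral projection of $S$ for its eigenvalues below $n$, $\ P=(I-\Pi)^{\otimes m}$, and $\gamma=n\ell\operatorname{tr}\Pi$.

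**Lemma 4.** *For $h\in\{0,\frac14\}$ there is a code $Q$ commuting with $P$ such that $\operatorname{tr}PQ\le e^{-\gamma}$ and $\operatorname{ex}(Q)\lesssim f+h\xi+\gamma$.*

*Proof.* Let $A=S+n\Pi$ and $Q=(1-w)Q_A+wQ_{A+nI}$, where $nw=g'(n\ell)-h$. Since $\ell_A\ge\ell$ and $2\ell_{A+nI}\ge\ell$, the trace bound follows from Lemma 3.

For $E\succeq0$, the derivative of $\Phi$ at $B\succ0$ in direction $E$ is
$$\ell_B\operatorname{tr}E-\operatorname{tr}E\bigl(\log(B+Y)-\log B\bigr).$$
The subtracted term is nonnegative by operator monotonicity. Integrating from $S$ to $A$ gives $\Phi(A)\lesssim\Phi(S)+\gamma$. Here the average of $\ell_B-\ell$ along the path is at most $n^2(\frac1t-\frac1{t+m})$ if $t\ge1$, and at most $1$ if $t=0$. Integrating from $A$ to $A+nI$ and using (2) gives $\Phi(A+nI)\lesssim\Phi(A)-n\xi$. So Lemmas 1 and 3 yield
$$\operatorname{ex}(Q)\lesssim\gamma-\tfrac\ell2+g(z)-\log(1-w+we^{n\xi}).$$

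It remains to show, for all $z\ge0$, that
$$\log\bigl(1-w+we^{n(z-n\ell)}\bigr)\ge g(z)-g(n\ell)-h(z-n\ell).$$
The two sides and their derivatives agree at $z=n\ell$. The derivative $u$ of the left side solves $u'=u(n-u)$. The derivative $v$ of the right side lies in $[\frac14,\frac n2]$ and satisfies $v'\le\frac{n-1}{2n}<v(n-v)$. Hence $u\ge v$ to the right of $n\ell$ and $u\le v$ to the left, which proves the inequality. ∎

### 3.3 Small eigenvalues

Once $S\succeq nI$ we have $\gamma=0$, and Lemma 4 suffices. Until then, $\gamma$ is the cost of probability spent on directions that have hardly appeared. We now take that probability back.

**Lemma 5.** *There is an algorithm such that, whenever $\lambda_{\min}(S_k)<n$,*
$$\sum_{j\le k}(\operatorname{ex}_j-f_j)\le C-\tfrac18\log(1+t_k).$$

*Proof.* Let $\eta=1/(8(n^2+\kappa+n+1))$. Take $Q$ from Lemma 4 with $h=\frac14$, and set
$$Q'=e^{(1-\eta)\gamma}PQ+\eta(I-P)Q .$$
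Its trace is at most $e^{-\eta\gamma}+\eta(1-e^{-\gamma})\le1$. Since $x^\dagger Px\ge1-\operatorname{tr}\Pi Y$,
$$\operatorname{ex}(Q')\lesssim f+\xi/4+\eta n^2\ell+\bigl(n^2\ell+\log\tfrac1\eta\bigr)\operatorname{tr}\Pi Y .$$
With $B=S+nI$ we have $B^{-1}-(B+Y)^{-1}\succeq e^{-z}B^{-1}YB^{-1}$, so $\operatorname{tr}\Pi Y\le4n^2e^z\nu$. Also $\operatorname{ex}(B_{1/4})\lesssim f+\xi/4+\kappa\min(\ell,1)$ by Lemma 2.

The algorithm plays $(1-\eta)Q'+\eta B_{1/4}$. Let $z_0=(\kappa+\log\frac1\eta)/\eta$.

- On blocks with $z+\ell\le z_0$, the term with $\operatorname{tr}\Pi Y$ is negligible. Convexity of $L$ gives $\operatorname{ex}\lesssim f+\xi/4+\eta(n^2+\kappa)\ell$.
- On the other blocks we bound the loss by $L(B_{1/4})+\log\frac1\eta$. This gives $\operatorname{ex}\lesssim f+\xi/4+\eta(z+\ell)$.

Sum over $j\le k$ and put $\Lambda=\sum\ell_j=\log(1+t_k/n^2)$. By AM-GM, $\sum z_j\le n\Lambda$, so the terms with $\eta$ total at most $\Lambda/8$. Since $\lambda_{\min}(S_k)<n$, we also have $\sum z_j\le(n-1)\Lambda+C$, that is, $\sum\xi_j\le C-\Lambda$. ∎

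*Proof of the upper bound in Theorem 1.* Group the blocks into nonempty *epochs* according to the interval $[2^j,2^{j+1})$ that contains $t_k$. Algorithm $i$ uses Lemma 5 before the $i$th epoch, $B_{1/2}$ during it, and Lemma 4 with $h=0$ after it. Mix these algorithms with weights $1/(i(i+1))$.

Given the data, let $i$ be the epoch of the first $k$ with $S_k\succeq nI$, or the last epoch if there is no such $k$. For algorithm $i$, the sum of $\operatorname{ex}-f$ is at most:

- $C-\frac i8\log2$ before epoch $i$, because for $i\ge2$ that part ends at a time at least $2^{i-2}$;
- $C$ during epoch $i$, because the $\mu_k$ of one epoch sum to at most $1+\log2$;
- $C$ afterwards, because there $\gamma=0$.

The first bound absorbs the mixing cost $\log(i(i+1))$. Now apply (1). ∎

## 4 Nature's Strategy

Nature randomizes. If the block state $xx^\dagger$ has conditional mean $\Omega$, then every code has expected loss at least $H(\Omega)$.

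Fix $A\succeq I$ and $m$. In this section we write
$$\alpha=\operatorname{tr}A,\quad\rho=\frac A\alpha,\quad\rho'=\frac{A+Y}{\alpha+m},\quad\mu=\frac m{\alpha+m},\quad\ell=\ell_A .$$
The convex function $\varphi(\rho)=-\log\det(n\rho)\ge0$ measures the distance from $I/n$. The *gain* of a random block is $H(\Omega)-\mathbb E\Phi(A)$.

**Lemma 6.** *There is a random block with $\mathbb EY=m\rho$ whose gain is at least*
$$\tfrac d2\ell-\kappa\mu-C\mu\alpha^{-1/2}-C\mu^2\bigl(\varphi(\rho)^{1/4}+\varphi(\rho)\bigr)-\tfrac12\bigl(\mathbb E\varphi(\rho')-\varphi(\rho)\bigr).$$

*Proof of the lower bound in Theorem 1.* In block $k$, apply Lemma 6 with $A=S_{k-1}+aI$, where $a\ge1$ is chosen below. Then $\mu\le\mu_k$. The normalized matrices $\rho_k$ form a martingale, so $\mathbb E\varphi(\rho_k)\le\bar\varphi:=\mathbb E\varphi(\rho_K)$. Moreover
$$\mathcal H(S_K+aI)=-\operatorname{tr}(S_K+aI)\log\rho_K\ge\mathcal H(S_K)+\mathcal H(aI)+a\varphi(\rho_K).$$
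So the expected regret is at least the sum of the expected gains plus $a\bar\varphi$.

The errors $\mu\alpha^{-1/2}\le2(\alpha^{-1/2}-(\alpha+m)^{-1/2})$ have a bounded sum. Using $\varphi^{1/4}\le V^{-1}+V^3\varphi$, we get
$$\mathcal R\ge\frac d2\log\frac{T+na}{na}-\kappa\sum_k\mu_k-C+(a-CV^4)\bar\varphi .$$
Take $a=CV^4$. ∎

To prove Lemma 6, Nature will perturb $\rho$ and sample from the result. The next lemma bounds the entropy that this creates. Here $\delta$ is a random element of the $d$-dimensional space of traceless Hermitian matrices, and $h(\delta)$ is its differential entropy.

**Lemma 7.** *Suppose $W=\rho+\delta\succ0$ and $\mathbb E\|\delta\|^2\le d/(n\alpha)$. Let $\Omega=\mathbb EW^{\otimes m}$. Then*
$$\chi:=H(\Omega)-m\,\mathbb EH(W)\ \ge\ h(\delta)+\frac d2\log\frac{n(\alpha+m)}{2\pi e}.$$

*Proof.* Let $E_1,\dots,E_d$ be an orthonormal basis of that space, and put $J_j=\sum_sE_j^{(s)}$. The Casimir operator $\mathcal C=\sum_jJ_j^2$ commutes with every $J_j$. For $w\in\mathbb R^d$ let $K_w=-c\sum_j(w_j-J_j)^2$, with $c=\frac n{2(\alpha+m)}$. For independent standard Gaussians $g_j$,
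$$\int e^{K_w}dw=(\pi/c)^{d/2}\,e^{-c\,\mathcal C}\;\mathbb E\exp\Bigl(\sqrt{2c}\sum_jg_jJ_j\Bigr)\preceq(\pi/c)^{d/2}I .$$
Indeed, on each irreducible subspace of $U\mapsto U^{\otimes m}$, both $\mathcal C$ and the expectation are scalars. They are compared by the bound $\mathbb E\operatorname{tr}e^{\sum g_jF_j}\le\operatorname{tr}e^{\sum F_j^2/2}$ for Hermitian $F_j$ [9].

Let $w$ be the coordinates of the traceless part of $mW+\alpha\delta$. The Gibbs variational principle and the Golden-Thompson inequality give
$$\chi=\mathbb ED(W^{\otimes m}\|\Omega)\ge\mathbb E\operatorname{tr}W^{\otimes m}K_w-\mathbb E\log\operatorname{tr}\Omega e^{K_w}.$$
Since $\sum_jE_j^2=\frac dnI$, the first term is
$$-c\,\mathbb E\bigl[\alpha^2\|\delta\|^2+m(n-\operatorname{tr}W^2)\bigr]\ge-d/2 .$$
Since $\int\operatorname{tr}\Omega e^{K_w}dw\le(\pi/c)^{d/2}$, the classical Gibbs inequality gives $-\mathbb E\log\operatorname{tr}\Omega e^{K_w}\ge h(w)-\frac d2\log\frac\pi c$. Finally, $h(w)=h(\delta)+d\log(\alpha+m)$. ∎

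*Proof of Lemma 6.* Let $\lambda=\lambda_{\min}(\rho)$ and $\beta=\|\rho-I/n\|\le1$. Write $\varphi=\varphi(\rho)=\sum_i(n\rho_i-1-\log n\rho_i)$, where the $\rho_i$ are the eigenvalues. Then $\beta^2\le C\varphi$. If $\lambda<\frac1{2n}$, then also $1+\log\frac1\lambda\le C\varphi$.

**Case 1: $\lambda<\frac1{2n}$ and $\mu\le\frac12$.** Nature draws eigenvectors of $A$ from a Pólya urn whose initial weights are the eigenvalues of $A$. For $y>0$, Stirling's bounds read
$$\sum_{j=0}^{c-1}\log(y+j)=\int_y^{y+c}\log s\,ds-\tfrac12\log\frac{y+c}y-r,\qquad0\le r\le\tfrac1{12}\Bigl(\frac1y-\frac1{y+c}\Bigr).\tag3$$
Here $H(\Omega)$ is the Shannon entropy of the draws. So by (3), the gain is at least $\frac12\mathbb Ez_A-\frac12\ell-\mu/\alpha$. Now use $z_A=n\ell-\varphi(\rho')+\varphi(\rho)$ and $\ell\le\mu+\mu^2$.

In the other cases Nature draws $\delta$ from a symmetric law. She then draws $m$ independent eigenvectors of $W=\rho+\delta$, with the eigenvalues as probabilities. Put $\bar\rho=\rho+\mu\delta=\mathbb E[\rho'\mid\delta]$. Expanding the definitions gives
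$$\text{gain}=G+(\alpha+m)\,\mathbb ED(\rho'\|\bar\rho),\tag4$$
where
$$G=(\alpha+m)\mathbb ED(\bar\rho\|\rho)-D(\Omega\|\rho^{\otimes m})=\chi-(\alpha+m)\mathbb E\bigl[H(\bar\rho)-(1-\mu)H(\rho)-\mu H(W)\bigr].$$
Let $q_\sigma(Z)=\int_0^\infty\operatorname{tr}\bigl[(Z(\sigma+uI)^{-1})^2\bigr]du\le\|Z\|^2/\lambda_{\min}(\sigma)$ be the Hessian of $-H$ at $\sigma$. The second form of $G$ gives
$$G\ge\chi-\tfrac{\alpha\mu}2\,\mathbb E\max_{\sigma\in[\rho,W]}q_\sigma(\delta).\tag5$$
We may ignore the last term in the lemma, since $\mathbb E\varphi(\rho')\ge\varphi(\rho)$.

**Case 2: $\lambda<\frac1{2n}$ and $\mu>\frac12$.** Take $\delta$ uniform in the ball of radius $\lambda/(2\sqrt\alpha)$. By Lemma 7, (4) and (5), the gain is at least $\frac d2\ell-d\log\frac1\lambda-C\ge\frac d2\ell-C\mu^2\varphi$.

**Case 3: $\lambda\ge\frac1{2n}$.** Take $\delta$ Gaussian with variance $1/(n\alpha)$ per coordinate, conditioned on $\|\delta\|\le\frac1{4n}$. The Gaussian tail is exponentially small in $\alpha$, so
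$$h(\delta)\ge\tfrac d2\log\tfrac{2\pi e}{n\alpha}-\tfrac C{\alpha^2},\qquad\tfrac d{n\alpha}-\tfrac C{\alpha^2}\le\mathbb E\|\delta\|^2\le\tfrac d{n\alpha},\qquad\mathbb E\|\delta\|^{2j}\le j!\,(C/\alpha)^j .$$
On density matrices $\sigma\succeq\frac1{4n}I$, the form $q_\sigma$ is Lipschitz in $\sigma$, and $D(\sigma+Z\|\sigma)=\frac12q_\sigma(Z)+O(\|Z\|^3)$. Also $q_{I/n}(Z)=n\|Z\|^2$.

Given $\delta$, the matrix $Y-mW$ has $\mathbb Eq_W(Y-mW)=m(n-1)$ and $\mathbb E\|Y-mW\|^4\le Cm^2$. So the last term of (4) is at least $\frac{n-1}2\mu-C\mu\alpha^{-1/2}$. It therefore suffices to prove
$$G\ge\tfrac d2(\ell-\mu)-C\mu\alpha^{-1/2}-C\mu^2\sqrt\beta .\tag6$$
Lemma 7 and (5), together with $1/\alpha\le2\mu$, give
$$G\ge\tfrac d2(\ell-\mu)-C\mu\alpha^{-1/2}-C\mu\beta .\tag7$$
This implies (6) unless $\mu\le\min(c_0,\sqrt\beta)$, where $c_0$ is a small constant depending on $n$. In that range we use the first form of $G$.

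Let $\sigma=\rho^{\otimes m}$, $\ \tilde\delta=\rho^{-1/2}\delta\rho^{-1/2}$, and $F=\sigma^{-1/2}\Omega\sigma^{-1/2}-I=\mathbb E(I+\tilde\delta)^{\otimes m}-I$. Hiai and Petz [10] proved that $D(\Omega\|\sigma)\le\operatorname{tr}\sigma(I+F)\log(I+F)$. We have $\operatorname{tr}\sigma F=0$ and $(1+y)\log(1+y)\le y+\frac12y^2+\frac12|y|^3$. So, by Cauchy-Schwarz,
$$D(\Omega\|\sigma)\le\tfrac12\operatorname{tr}\sigma F^2+\tfrac12(\operatorname{tr}\sigma F^2\,\operatorname{tr}\sigma F^4)^{1/2}.$$
With an independent copy $\delta'$, the binomial theorem and the moment bounds give
$$\operatorname{tr}\sigma F^2=\mathbb E(1+\operatorname{tr}\delta\rho^{-1}\delta')^m-1\le\tfrac d2\mu^2(1+C\beta)+C\mu^3 .$$

Expand $\operatorname{tr}\sigma F^4$ using four independent copies $\tilde\delta_i$, each placed on a nonempty set of tensor factors. By symmetry, a term vanishes unless all four sets have even size. Since $\operatorname{tr}\rho\tilde\delta_i=0$, it also vanishes if some factor is used exactly once. So at most $\binom mj11^j$ surviving terms use exactly $j$ factors, and each has degree at least $\max(2j,8)$. As $\|\tilde\delta_i\|\le1$,
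$$\operatorname{tr}\sigma F^4\le\sum_{j\ge1}\frac{(11m)^j}{j!}\,\mathbb E\max_i\|\tilde\delta_i\|^{\max(2j,8)}\le C\mu^4 .$$

Thus $D(\Omega\|\sigma)\le\frac d4\mu^2+C\beta\mu^2+C\mu^3$. On the other hand, $(\alpha+m)\mathbb ED(\bar\rho\|\rho)\ge\frac d2\mu^2(1-C\beta-C\alpha^{-1/2})$. Since $\ell-\mu\le\frac12\mu^2+C\mu^3$ and $\mu\le\sqrt\beta$, (6) follows. ∎

## 5 Motivation and Discussion of the Protocol

**Quantum coding.** Up to rounding, $-\log Q$ is the length operator of a prefix code for the block [3]. Both ends of the channel must know $Q$, so an adaptive code needs shared classical knowledge of the past states. Theorem 1 says what that knowledge is worth, as a function of when it arrives. We do not charge for delivering it, and neither does [1].

**Entangled outcomes.** Suppose that Nature may play any unit vector $x\in(\mathbb C^n)^{\otimes m}$. Let $Y$ be the sum of its $m$ one-factor marginals, so that the comparator still loses $-\operatorname{tr}Y\log W$. Call the minimax regret $\mathcal R^{\rm ent}$.

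**Theorem 2.** *For every schedule,*
$$\frac d2\log T-C\sum_k\frac{\mu_k}{\sqrt{m_k}}-C\log(2+\log T)\ \le\ \mathcal R^{\rm ent}\ \le\ \frac d2\log T+C .$$

With blocks of a fixed length $m$, the coefficient of $\log T$ is thus $\frac{n-1}2$ for product outcomes and $\frac{n^2-1}2-O(m^{-1/2})$ for entangled ones.

*Proof.* Lemma 2 did not use the product form of $x$. With $b=\frac12$ it gives the upper bound.

For the lower bound we change how $W^{\otimes m}$ is split into pure states in Case 3, using the vectors of Keyl's measurement [11]. By Schur's lemma, the identity is a positive mixture of projections onto vectors $U^{\otimes m}v$, with $U$ unitary and $v$ a highest weight vector. By the QR decomposition, $(W^{1/2})^{\otimes m}$ maps such vectors to multiples of such vectors. So $W^{\otimes m}$ is a mixture of them, and Nature draws $x$ from this mixture.

If the highest weight is $(y_1,\dots,y_n)$, then $Y$ has eigenvalues $y_i$, and $\mathcal C$ takes the value $\sum_iy_i^2-m^2/n+\sum_iy_i(n+1-2i)$. Hence
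$$\sum_j\bigl(x^\dagger J_j^2x-(x^\dagger J_jx)^2\bigr)=\sum_i\bigl(y_i-\tfrac mn\bigr)(n+1-2i)\le C\,\|Y-\tfrac mnI\| .$$
By the law of total variance, given $W$, the mean of this quantity and $\mathbb E\|Y-mW\|^2$ add up to $m(n-\operatorname{tr}W^2)$. Therefore
$$\mathbb E\|Y-mW\|^2\ge\frac{md}n-C\sqrt m-Cm\|W-I/n\| .$$
Jensen's inequality and the fourth central moments of the $J_j$ under $W^{\otimes m}$ give $\mathbb E\|Y-mW\|^4\le Cm^2$. So the last term of (4) is now at least $\frac d2\mu-C\mu(m^{-1/2}+\alpha^{-1/2}+\beta)$, while (7) is unchanged.

In Cases 1 and 2 we have $\kappa\mu\le C\mu\varphi$. In all cases, then, the gain is at least
$$\tfrac d2\ell-C\mu\bigl(m^{-1/2}+\alpha^{-1/2}+\varphi^{1/4}+\varphi\bigr)-\tfrac12\bigl(\mathbb E\varphi(\rho')-\varphi\bigr).$$
Sum as in Section 4, with $\sum_k\mu_k\le1+\log T$ in place of $V$. ∎

## 6 Conclusion

We showed that the free matrix lunch is paid for by feedback: a look at time $t_k$ is worth $\binom n2(t_k-t_{k-1})/t_k$ nats. Three questions remain. We do not know whether the term $\log(1+V)$ in Theorem 1 is necessary. We have not tracked how the constants depend on $n$. Finally, our upper bound covers real dyads, but our lower bound uses complex ones, so the sharp formula over $\mathbb R$ is open.

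## A Proof of Lemma 3

**Normalization.** Fix the order $1,\dots,m$ and a density matrix $\Omega$, with marginals $\Omega_s$ on the first $s$ factors. The partial trace of $M_s$ over factor $s$ is $(\alpha+s-1)I$. Monotonicity of relative entropy under partial trace gives
$$H(\Omega_s)-H(\Omega_{s-1})+\operatorname{tr}\Omega\log M_s\le\log(\alpha+s-1).$$
Sum over $s$ and average over the orders. We get $H(\Omega)+\operatorname{tr}\Omega\log Q_A\le0$ for all $\Omega$, which means $\operatorname{tr}Q_A\le1$. Every $M_s$ commutes with $P$. The same argument on the range of $P$ gives
$$\operatorname{tr}PQ_A\le\prod_{j=0}^{m-1}\Bigl(1-\frac{\operatorname{tr}\Pi A}{\alpha+j}\Bigr)\le e^{-\ell_A\operatorname{tr}\Pi A}.$$

**Levels.** We bound the loss through $-\log y=\int_0^\infty\bigl(\frac1{y+u}-\frac1{1+u}\bigr)du$. Generate the order by independent uniform arrival times in $[0,1]$. Fix $u\ge0$, a factor $s$, and its arrival time $\theta$. Each $r\ne s$ precedes $s$ according to an independent Bernoulli($\theta$) variable $\varepsilon_r$.

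Work in $\mathbb C^n\otimes\bigotimes_{r\ne s}\bigl(L^2(\varepsilon_r)\otimes\mathbb C^n\bigr)$. Matrices of size $n$ act on the first factor, which is factor $s$. Identify $v\in\mathbb C^n$ with $v\otimes\bigotimes_r(1\otimes x_r)$. The conditional mean of $x^\dagger(M_s+uI)^{-1}x$ is then $\langle x_s,M^{-1}x_s\rangle$, where
$$M=B+\Delta\succeq I,\qquad B=A+\theta(Y-X_s)+uI,\qquad\Delta=\sum_{r\ne s}\Delta_r,\qquad\Delta_r=\varepsilon_rP_{rs}-\theta X_r .$$

Let $E_r$ project factor $r$ onto $1\otimes x_r$. The eigenspaces of $N=\sum_r(I-E_r)$ are called *levels*. Since $E_r\Delta_rE_r=0$, we can write $\Delta=\Delta^++\Delta^0+\Delta^-$. Here $\Delta^+=\sum_r(I-E_r)\varepsilon_rP_{rs}E_r$ raises the level by one, and $\Delta^-$ is its adjoint. The part $\Delta^0$ preserves level $j$ and has operator norm at most $2j$ there.

For any $n\times n$ matrix $F\succeq0$ we have $E_r\varepsilon_rP_{rs}FP_{rs}E_r=\theta(x_r^\dagger Fx_r)E_r$. Each joint eigenspace of the $E_r$ at level $j+1$ receives $j+1$ of the terms of $\Delta^+$. So for $y$ at level $j$, Cauchy-Schwarz gives
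$$\|F^{1/2}\Delta^+y\|^2\le(j+1)\,\theta\operatorname{tr}\bigl((Y-X_s)F\bigr)\|y\|^2 .\tag8$$
For $F=B^{-1}$ the right side is at most $(j+1)n\|y\|^2$.

**A bound on the inverse.** We claim that
$$M^{-1}\preceq C\,2^NB^{-1}.\tag9$$
Let $c_j=\sqrt{1-2^{-j}}$, so that $0\le1-c_jc_{j+1}\le2^{-j}$. For a vector $y$ with level components $y_j$, put $e_j=\|B^{1/2}y_j\|$. By (8),
$$\begin{aligned}\langle y,My\rangle&\ge\langle y,(M-c_NMc_N)y\rangle\\&\ge\sum_j2^{-j}\Bigl(e_j^2-2j\|y_j\|^2-2\sqrt{n(j+1)}\,e_{j+1}\|y_j\|\Bigr)\ \ge\ \tfrac12\sum_j2^{-j}e_j^2-C\|y\|^2 .\end{aligned}$$
The last step bounds the cross term by $\frac14e_{j+1}^2+4n(j+1)\|y_j\|^2$. Since $M\succeq I$, we get $(1+C)M\succeq\frac122^{-N}B$. Inverting proves (9).

**Expansion.** Let $v=B^{-1}x_s$, at level 0, and $w=B^{-1}\Delta v$, at level 1. The resolvent identity gives
$$\langle x_s,M^{-1}x_s\rangle=x_s^\dagger v+\langle v,\Delta^-w\rangle-\langle w,\Delta^0w\rangle+\langle\Delta w,M^{-1}\Delta w\rangle.\tag{10}$$
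With $b_r=x_r^\dagger B^{-1}x_r$,
$$\Delta^-w=\sum_{r\ne s}E_r\Delta_rB^{-1}\Delta_rv=\sum_{r\ne s}b_r(\theta I-\theta^2X_r)v .$$
Put $\zeta=\theta\operatorname{tr}(YB^{-2})\|v\|^2$. By (8), $\|w\|^2\le\zeta$ and $\|B^{-1/2}\Delta^+w\|^2\le2n\zeta$. Also $\|B^{-1/2}\Delta^0w\|^2\le4\zeta$. From $\theta\sum_{r\ne s}b_r\le n$, $\ \theta\sum_{r\ne s}X_r\preceq B$ and $b_r^2\le x_r^\dagger B^{-2}x_r$ we get
$$\|B^{-1/2}\Delta^-w\|\le n\|B^{-1/2}v\|+\sqrt\zeta .$$
The vector $\Delta w$ lies in levels at most 2. So by (9), the last two terms of (10) total at most $C(\zeta+v^\dagger B^{-1}v)$.

Now put $R=(A+\theta Y+uI)^{-1}$ and $a_r=x_r^\dagger Rx_r\le\frac12$. Note that $\theta\operatorname{tr}YR\le n$. The Sherman-Morrison formula gives
$$v=\frac{Rx_s}{1-\theta a_s},\qquad B^{-1}\preceq\frac R{1-\theta a_s},\qquad B^{-2}\preceq4R^2 .$$
Both $a_s^3$ and $a_s\,x_s^\dagger R^2x_s$ are at most $x_s^\dagger R^3x_s$. Hence (10) is at most
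$$a_s+\theta a_s^2+\sum_{r=1}^ma_r\bigl(\theta\,x_s^\dagger R^2x_s-\theta^2|x_r^\dagger Rx_s|^2\bigr)+C\bigl(x_s^\dagger R^3x_s+\theta\operatorname{tr}(YR^2)\,x_s^\dagger R^2x_s\bigr).$$
We were free to add the term $r=s$, because every term of the sum is nonnegative.

Sum over $s$, using $\sum_s|x_r^\dagger Rx_s|^2=-\partial_\theta a_r$ and $\theta(\operatorname{tr}YR^2)^2\le\theta\operatorname{tr}YR\,\operatorname{tr}YR^3\le n\operatorname{tr}YR^3$. The result is at most
$$\operatorname{tr}YR+\theta\operatorname{tr}(YR)\operatorname{tr}(YR^2)+\tfrac12\,\partial_\theta\sum_r\theta^2a_r^2+C\operatorname{tr}YR^3 .\tag{11}$$

**Integration.** Subtract $m/(1+u)$ from (11) and integrate over $u$ and $\theta$. Let $z(\theta)=\log\det(A+\theta Y)-\log\det A$, so that $z'(\theta)=\operatorname{tr}Y(A+\theta Y)^{-1}$. Using $\partial_uR=-R^2$ and $a_r^2\le x_r^\dagger R^2x_r$, we obtain
$$-\mathbb E\sum_sx^\dagger\log(M_s)x\le-\int_0^1\operatorname{tr}Y\log(A+\theta Y)\,d\theta+\frac12\int_0^1\theta z'(\theta)^2d\theta+\frac12z'(1)+C\nu_A .$$
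If $y_i$ are the eigenvalues of $A^{-1/2}YA^{-1/2}$, then AM-GM gives
$$\theta z'(\theta)=n-\sum_i\frac1{1+\theta y_i}\le n\bigl(1-e^{-z(\theta)/n}\bigr).$$
So the two middle terms total at most
$$\frac n2\int_0^{z_A}(1-e^{-z/n})\,dz+\frac n2(1-e^{-z_A/n})=g(z_A).$$
Finally, add $\sum_{j<m}\log(\alpha+j)$. By (3), this and the first term total at most $\Phi(A)-\frac12\ell_A$. ∎
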